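# A Short Route to the Deviation Bounds for Tuning-Free Huber Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Zheng, Zhou and Zhou (2021) support their method for calibrating the Huber loss with a concentration theorem for a data-driven robustification parameter, and with sub-Gaussian bounds for mean estimation, linear regression and sparse regression. We give short, self-contained proofs of all five of their theorems under the original assumptions. Concentration of the parameter follows from evaluating a monotone sum at two points. The regression bounds follow from one proposition, which compares the loss with finitely many supporting hyperplanes. The only concentration tools are exponential Markov inequalities for scalar sums and the union bound. The two results on mean estimation are also sharpened.

**Keywords:** Censored moments; Convexity; Heavy tails; Huber loss; Supporting hyperplanes

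## 1 Introduction

When the noise has a finite variance and little more, least squares estimators can deviate far more than they do for Gaussian data (Catoni, 2012). One remedy is the Huber loss (Huber, 1964), which has a truncated derivative:

$$
\ell_\tau(x)=\begin{cases}x^2/2,&|x|\le\tau,\\ \tau|x|-\tau^2/2,&|x|>\tau,\end{cases}
\qquad \psi_\tau(x)=\ell_\tau'(x)=\operatorname{sign}(x)\min(|x|,\tau).
$$

Fan, Li and Wang (2017) and Sun, Zhou and Fan (2020) showed that letting $\tau$ grow with the sample size restores sub-Gaussian deviations. Wang, Zheng, Zhou and Zhou (2021), henceforth WZZZ, select $\tau$ through a censored moment equation of the kind studied by Hahn, Kuelbs and Weiner (1990). Their principal results are the concentration of this parameter (Theorem 1) and the regression bounds at sample sizes of order $d$ and $s\log d$ (Theorems 3 and 5). We reprove these together with their companions, Theorems 2 and 4, keeping the numbering of the WZZZ preprint.

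WZZZ prove Theorem 1 through an integral representation with two random remainders. For regression they establish restricted strong convexity using a Lipschitz surrogate, Talagrand's inequality, symmetrization and Gaussian comparison. They then localize with an intermediate estimator. Chen and Zhou (2020) prove a version of Theorem 3. Pan, Sun and Zhou (2021) treat the sparse problem with sub-exponential designs, again through restricted strong convexity. Mendelson (2018) and Chinot, Lecué and Lerasle (2020) give general analyses based on empirical processes.

The proofs below need no remainder terms, no empirical process theory and no localization. The starting point is classical: the root of a monotone estimating equation is located by checking signs at two fixed points (Huber, 1964; Catoni, 2012). This alone proves Theorem 1. In regression we replace the two points by finitely many supporting hyperplanes. A hyperplane is affine, so estimates in finitely many directions extend to all their linear combinations with no approximation step. The general idea that convexity reduces the study of a minimizer to finitely many points appears in asymptotic form in Pollard (1991) and Hjort and Pollard (1993). Carmon, Livni and Yehudayoff (2023) use a related split into a gradient term and a nonnegative Bregman divergence.

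Section 2 states the results on mean estimation, and Section 3 those on regression. The Appendix contains complete proofs, none of which invokes a result from the cited papers.

## 2 Data-adaptive estimation of a mean

### 2.1 The robustification parameter

Let $X_1,\dots,X_n$ be independent copies of $X$, with $\mu=\mathbb EX$ and $0<v_2^2=\mathbb EX^2<\infty$. For $t>0$, put $P(t)=\mathbb E\{X^2I(|X|\le t)\}$, $Q(t)=\mathbb E\min(X^2,t^2)$ and

$$
N(t)=\sum_{i=1}^n\min(X_i^2/t^2,1),\qquad M(t)=\mathbb EN(t)=nQ(t)/t^2 .
$$

The function $N$ is continuous and non-increasing, going from $N(0+)=\#\{i:X_i\ne0\}$ to zero. Once $N(t)<N(0+)$, some $|X_i|$ lies in $(0,t)$, so $N$ decreases strictly from there on. Hence $N(t)=z$ has a unique root $\widehat\tau_z$ when $0<z<N(0+)$. This root is the parameter proposed by WZZZ, who set $\widehat\tau_z=0$ when $z\ge N(0+)$. In the same way, $M(t)=z$ has a unique root $\tau_z$ when $0<z<n\mathbb P(X\ne0)$.

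**Theorem 1.** Suppose $\mathbb P(X=0)=0$. For $0<z<n$ and $0<r<1$,

$$
\mathbb P(|\widehat\tau_z/\tau_z-1|\ge r)\le e^{-2a_1^2r^2z}+e^{-2a_2^2r^2z},\tag{1}
$$

where

$$
a_1=\frac{P(\tau_z)}{2Q(\tau_z)}\frac{2+r}{(1+r)^2},\qquad a_2=\frac{P(\tau_z-\tau_zr)}{2Q(\tau_z)}\frac{2-r}{1-r}.
$$

**Remark 1.** With the same $a_1$ and $a_2$, the bound of WZZZ is

$$
e^{-a_1^2r^2z^2/(2z+2a_1rz/3)}+e^{-a_2^2r^2z/2}+2e^{-(a_1\wedge a_2)^2z/8}.
$$

Inequality (1) improves the first two exponents by a factor of at least four and removes the third term.

### 2.2 The truncated mean

Write $m_\tau=n^{-1}\sum_i\psi_\tau(X_i)$, with $m_0=0$.

**Theorem 2.** Let $z>0$ and $\tau^*=v_2\sqrt{n/z}$. With probability at least $1-2e^{-z}$,

$$
\sup_{\tau^*/2\le\tau\le3\tau^*/2}|m_\tau-\mu|\le2v_2\sqrt{z/n}.\tag{2}
$$

Moreover, $|m_{\widehat\tau_z}-\mu|\le\frac52v_2\sqrt{z/n}$ with probability at least $1-2e^{-z}-e^{-z/7}$.

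**Remark 2.** WZZZ bound the supremum by $4v_2\sqrt{z/n}+v_2/\sqrt n$ with failure probability $2ne^{-z}$. They treat $m_{\widehat\tau_z}$ for $z=2\log n$ and sufficiently large $n$. At that value of $z$, Theorem 2 gives failure probability at most $3n^{-2/7}$ for every $n\ge2$.

The proof uses the quadratic majorization of Catoni (2012), as WZZZ do for a single $\tau$. Covering a range of scales by one product of quadratic factors also occurs in Rubtsov (2026). Lee and Valiant (2020) use the same type of scale equation and obtain the optimal leading constant for a different estimator.

## 3 Linear regression with the Huber loss

Let $Y_i=Z_i^\intercal\theta^*+\varepsilon_i$, where $Z_i=(1,X_i^\intercal)^\intercal$, $X_i\in\mathbb R^d$ and $\theta^*=(\beta_0^*,\beta^{*\intercal})^\intercal$. Define

$$
\mathcal L_\tau(\theta)=\frac1n\sum_{i=1}^n\ell_\tau(Y_i-Z_i^\intercal\theta),\qquad \mathbf S=\mathbb E(Z_1Z_1^\intercal).
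$$

We write $\langle u,w\rangle=u^\intercal\mathbf Sw$ and $\|u\|=\|\mathbf S^{1/2}u\|_2$. Unit vectors and orthonormality always refer to this inner product. The letter $C$ denotes a sufficiently large absolute constant. The assumptions are those of WZZZ.

**Condition 1.** The pairs $(X_i,\varepsilon_i)$ are independent, the $X_i$ have a common law, and $\mathbf S$ is positive definite. For every unit vector $w$ and $t\ge0$, we have $\mathbb P(|Z_1^\intercal w|\ge A_0t)\le2e^{-t^2}$. Almost surely, $\mathbb E(\varepsilon_i\mid X_i)=0$ and $\mathbb E(\varepsilon_i^2\mid X_i)\le\sigma^2$, where $\sigma>0$.

### 3.1 Low dimensions

Let $\widehat\theta_\tau$ be any minimizer of $\mathcal L_\tau$.

**Theorem 3.** Under Condition 1, let $z>0$, $v\ge\sigma$ and $\tau=v\sqrt{n/(d+z)}$. If $n\ge CA_0^6(d+z)$, then with probability at least $1-2e^{-z}$,

$$
\|\widehat\theta_\tau-\theta^*\|\le CA_0v\sqrt{\frac{d+z}n}.
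$$

For a fixed $\tau$, the natural target is $\theta_\tau^*=\operatorname{argmin}_\theta\mathbb E\mathcal L_\tau(\theta)$.

**Theorem 4.** In addition to Condition 1, suppose the errors are copies of a variable $\varepsilon$ and are independent of the covariates. Suppose that $\alpha\mapsto\mathbb E\ell_\tau(\varepsilon-\alpha)$ has a unique minimizer $\alpha_\tau$, and that $\rho_\tau=\mathbb P(|\varepsilon-\alpha_\tau|\le\tau/2)>0$. If $z>0$ and $n\ge CA_0^6\rho_\tau^{-2}(d+z)$, then with probability at least $1-2e^{-z}$,

$$
\|\widehat\theta_\tau-\theta_\tau^*\|\le \frac{CA_0}{\rho_\tau}\left(\sigma\sqrt{\frac{d+z}n}+\tau\frac{d+z}n\right).
$$

### 3.2 High dimensions

Let $\widehat\theta_{\rm H}$ be any minimizer of $\mathcal L_\tau(\theta)+\lambda\|\beta\|_1$ over $\theta=(\beta_0,\beta^\intercal)^\intercal$. Put $\bar\sigma^2=\max_{1\le j\le d}\mathbb EX_{1j}^2$, and let $\underline\lambda_{\mathbf S}$ be the smallest eigenvalue of $\mathbf S$.

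**Theorem 5.** Under Condition 1, let $d\ge2$, $s\ge1$ and $\|\beta^*\|_0\le s$. For any $c\ge60$, take

$$
\tau=\sigma\sqrt{n/\log d},\qquad \lambda=cA_0\bar\sigma\sigma\sqrt{(\log d)/n}.
$$

If $n\ge CcA_0^6\bar\sigma^2\underline\lambda_{\mathbf S}^{-1}s\log d$, then with probability at least $1-2/d$,

$$
\|\widehat\theta_{\rm H}-\theta^*\|_2\le\frac{C\lambda\sqrt s}{\underline\lambda_{\mathbf S}},\qquad
\|\widehat\theta_{\rm H}-\theta^*\|_1\le\frac{C\lambda s}{\underline\lambda_{\mathbf S}}.
$$

**Remark 3.** Theorems 3–5 share one mechanism. Let $D(u)$ be the increment of the loss at displacement $u$ from the target, minus its linear part. Optimality gives $D(u)\le\delta\|u\|$ at the estimator, where $\delta$ has the order of the desired rate. Supporting hyperplanes give $D(u)\ge r\|u\|/4-r^2$ for small $r$, up to a factor $\rho_\tau$ in Theorem 4. Taking $r$ to be a multiple of $\delta$ bounds $\|u\|$. The lower bound holds however large $\|u\|$ is, which is why no localization is needed.

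## 4 Summary

Monotonicity of the censored moment equation and convexity of the Huber loss reduce all five theorems to scalar tail bounds. The regression results retain the rates, sample size scalings and confidence levels of WZZZ. We have not optimized their absolute constants. As in WZZZ, they concern deterministic choices of $\tau$.

# Appendix

## A Proofs of Results in Section 2

### A.1 Preliminaries

We recall Chernoff's bound, with its proof.

**Lemma 1.** Let $N$ be a sum of independent $[0,1]$-valued variables, with mean $M>0$. Then $\mathbb P(N\ge z)\le e^{-(z-M)^2/(2z)}$ for $z\ge M$, and $\mathbb P(N\le z)\le e^{-(M-z)^2/(2M)}$ for $0<z\le M$.

*Proof.* Since $e^{\gamma x}\le1+x(e^\gamma-1)$ on $[0,1]$, the choice $\gamma=\log(z/M)$ gives

$$
\log\mathbb Ee^{\gamma(N-z)}\le M(e^\gamma-1)-\gamma z=-\int_M^z\frac{z-y}y\,dy\le-\frac{(z-M)^2}{2\max(z,M)}.
$$

Apply Markov's inequality. □

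### A.2 Proof of Theorem 1

Put $t_\pm=(1\pm r)\tau_z$. Since $N$ is non-increasing and $N(\widehat\tau_z)=z$ almost surely,

$$
\mathbb P(|\widehat\tau_z/\tau_z-1|\ge r)\le\mathbb P\{N(t_+)\ge z\}+\mathbb P\{N(t_-)\le z\}.
$$

For $t<t'$, keeping only the contribution of $\{|X|\le t\}$ gives $M(t)-M(t')\ge nP(t)(t^{-2}-t'^{-2})$. Since $M(\tau_z)=z$ and $n/\tau_z^2=z/Q(\tau_z)$, this yields

$$
z-M(t_+)\ge2a_1rz,\qquad M(t_-)-z\ge\frac{2a_2rz}{1-r}.
$$

Also $M(t_-)\le z/(1-r)^2$, because $Q$ is non-decreasing. Lemma 1 now bounds the two probabilities by $e^{-2a_1^2r^2z}$ and $e^{-2a_2^2r^2z}$. □

### A.3 Proof of Theorem 2

For all $c\in[1/2,3/2]$ and $y\in\mathbb R$,

$$
e^{\psi_c(y)}\le1+y+y^2.
$$

For $|y|\le c$, this holds because $(e^y-1-y)/y^2$ is increasing and is less than one at $3/2$. The case $y>c$ follows from the case $y=c$. For $y<-c$, we have $e^{-c}<3/4\le1+y+y^2$.

Taking $y=X_i/\tau^*$ and multiplying over $i$,

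$$
\mathbb E\sup_{\tau^*/2\le\tau\le3\tau^*/2}e^{n(m_\tau-\mu)/\tau^*}\le e^{-n\mu/\tau^*}(1+\mu/\tau^*+z/n)^n\le e^z.
$$

By Markov's inequality, $\sup_\tau(m_\tau-\mu)\le2z\tau^*/n=2v_2\sqrt{z/n}$ with probability at least $1-e^{-z}$. Applying the same bound to $-X$ proves (2).

Next, $M(3\tau^*/2)\le4z/9$, so Lemma 1 gives

$$
\mathbb P(\widehat\tau_z>3\tau^*/2)\le\mathbb P\{N(3\tau^*/2)\ge z\}\le e^{-25z/162}\le e^{-z/7}.
$$

If $\widehat\tau_z\in[\tau^*/2,3\tau^*/2]$, then (2) applies directly. Suppose $\widehat\tau_z<\tau^*/2$. By the definition of $\widehat\tau_z$, at most $z$ observations satisfy $|X_i|>\widehat\tau_z$. Hence

$$
|m_{\widehat\tau_z}-m_{\tau^*/2}|\le\frac{z\tau^*}{2n}=\frac{v_2}2\sqrt{z/n},
$$

and (2) finishes the proof. □

## B Proofs of Results in Section 3.1

### B.1 Preliminaries

Condition 1 is in force from now on. Applying its tail bound to the intercept coordinate at $t=1/A_0$ shows that $A_0\ge1$. For a unit vector $w$, the variable $W=Z_1^\intercal w$ has $\mathbb EW^2=1$, and integrating its tail gives

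$$
\mathbb EW^4\le4A_0^4,\qquad\mathbb Ee^{W^2/(2A_0^2)}\le3.\tag{3}
$$

The first lemma is a form of Bernstein's inequality.

**Lemma 2.** Let the pairs $(\xi_i,Z_i)$ be independent, with $|\xi_i|\le K$ and $\mathbb E(\xi_i^2\mid Z_i)\le\nu^2$. Fix a unit vector $w$ and $t>0$, and put $W_i=Z_i^\intercal w$. With probability at least $1-e^{-t}$,

$$
\frac1n\sum_{i=1}^n\{\xi_iW_i-\mathbb E(\xi_iW_i)\}\le A_0\big(5\nu\sqrt{t/n}+Kt/n\big).
$$

*Proof.* We use $e^x\le1+x+x^2e^{|x|}/2$, and $y^2e^y\le4e^{y^2/2}$ for $y\ge0$. For $0<\gamma\le1/(A_0K)$, these inequalities and (3) give

$$
\log\mathbb Ee^{\gamma\xi_iW_i}-\gamma\mathbb E(\xi_iW_i)\le\tfrac12\gamma^2\nu^2\,\mathbb E\big(W_i^2e^{|W_i|/A_0}\big)\le6\gamma^2\nu^2A_0^2.
$$

By Markov's inequality, the average exceeds $6\gamma\nu^2A_0^2+t/(n\gamma)$ with probability at most $e^{-t}$. Take $1/\gamma=A_0(K+2\nu\sqrt{n/t})$. □

We say that a finite set $\mathcal N$ of unit vectors *represents* $u$ if

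$$
u=\sum_{w\in\mathcal N}c_ww\quad\text{with}\quad c_w\ge0,\quad\sum_{w\in\mathcal N}c_w\le2\|u\|.\tag{4}
$$

Such sets come from Maurey's sampling argument (Pisier, 1981), which was applied to restricted eigenvalues by Rudelson and Zhou (2013), Oliveira (2013) and Lecué and Mendelson (2017).

**Lemma 3.** Let $\mathcal A$ consist of $J$ nonzero vectors of norm at most one, and let $m\ge1$ be an integer. There is a set $\mathcal N$ of at most $\min(J^m,2^{J+m})$ unit vectors that represents every $u$ satisfying $u\in\sqrt m\,\|u\|\operatorname{conv}(\mathcal A)$.

*Proof.* Form $\mathcal N$ by normalizing the nonzero sums of $m$ elements of $\mathcal A$, allowing repetitions. There are at most $\binom{J+m-1}m\le\min(J^m,2^{J+m})$ such sums.

We may assume $\|u\|=1$. Take i.i.d. random elements $y_1,\dots,y_m$ of $\mathcal A$ with mean $u/\sqrt m$, and set $y=m^{-1/2}\sum_jy_j$. Then $\mathbb Ey=u$ and $\mathbb E\|y\|^2\le\|u\|^2+\mathbb E\|y_1\|^2\le2$. Therefore (4) holds with $c_w=\mathbb E\{\|y\|\,I(y=\|y\|w)\}$, since these weights sum to $\mathbb E\|y\|\le\sqrt2$. □

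### B.2 A bound from supporting hyperplanes

Fix $\tau>0$ and a deterministic target $\theta^\circ$. Write $R_i=Y_i-Z_i^\intercal\theta^\circ$ and

$$
g=\frac1n\sum_{i=1}^n\psi_\tau(R_i)Z_i,\qquad D(u)=\mathcal L_\tau(\theta^\circ+u)-\mathcal L_\tau(\theta^\circ)+g^\intercal u.
$$

Convexity gives $D\ge0$. Like WZZZ, we retain only the observations with $|R_i|\le\tau/2$ when bounding $D$ from below.

**Proposition 1.** Suppose that, for some $\rho\in(0,1]$ and all $i$,

$$
\tfrac{31}{32}\rho\le\mathbb P(|R_i|\le\tau/2\mid Z_i)\le\rho\quad\text{almost surely}.\tag{5}
$$

Let $\mathcal N$ be a fixed finite set of unit vectors, let $z>0$, and suppose $n\ge 1536^2A_0^6\rho^{-2}\{z+\log(2|\mathcal N|^2)\}$. With probability at least $1-e^{-z}$, the implication

$$
D(u)\le\delta\|u\|\quad\Longrightarrow\quad\|u\|\le36\delta/\rho
$$

holds for all $u$ represented by $\mathcal N$ and all $0<\delta\le\rho\tau/(256A_0^2)$.

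*Proof.* Put $K=16A_0^2$ and define

$$
\xi_i(w)=I(|R_i|\le\tau/2)\,\psi_K(Z_i^\intercal w),\qquad B(w,u)=\frac1n\sum_{i=1}^n\xi_i(w)Z_i^\intercal u.
$$

Note that $B$ is linear in its second argument.

*Step 1 (Finitely many averages).* For $w,w'\in\mathcal N$, write $W=Z_1^\intercal w$ and $W'=Z_1^\intercal w'$. By (5), the inequality $|\psi_K(x)-x|\le x^2/(4K)$, Cauchy–Schwarz and (3),

$$
|\mathbb EB(w,w')-\rho\langle w,w'\rangle|\le\frac\rho{32}\mathbb E|WW'|+\frac\rho{4K}\mathbb E(W^2|W'|)\le\frac\rho{16}.
$$

Apply Lemma 2 to $\pm\xi_i(w)$ in the direction $w'$, with $\nu=K$ and $t=z+\log(2|\mathcal N|^2)$. The resulting deviation is at most $6A_0K\sqrt{t/n}\le\rho/16$. By the union bound, with probability at least $1-e^{-z}$,

$$
|B(w,w')-\rho\langle w,w'\rangle|\le\rho/8\quad\text{for all }w,w'\in\mathcal N.\tag{6}
$$

The rest of the proof is deterministic.

*Step 2 (The hyperplanes).* The function $x\mapsto\ell_\tau(R_i-x)-\ell_\tau(R_i)+\psi_\tau(R_i)x$ is convex and nonnegative. If $|R_i|\le\tau/2$, it equals $x^2/2$ on $[-\tau/2,\tau/2]$. It then lies above the tangent $ax-a^2/2$ on the whole line, for each $|a|\le\tau/2$. For the other indices the same bound holds with $a=0$.

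Take $a=r\xi_i(w)$, where $0<r\le\tau/(2K)$, and average over $i$. Since $\xi_i(w)^2\le\xi_i(w)Z_i^\intercal w$, we obtain

$$
D(u)\ge rB(w,u)-\frac{r^2}2B(w,w)\quad\text{for all }u\text{ and }w.\tag{7}
$$

*Step 3 (Choosing one hyperplane).* Let $u\ne0$ satisfy (4). Taking the inner product of (4) with $u$ shows that $\langle w,u\rangle\ge\|u\|/2$ for some $w\in\mathcal N$. By (4), (6) and linearity,

$$
B(w,u)\ge\rho\langle w,u\rangle-\frac\rho4\|u\|\ge\frac\rho4\|u\|,\qquad B(w,w)\le\frac98\rho.
$$

The choice $r=8\delta/\rho$ is admissible in (7) and gives $D(u)\ge2\delta\|u\|-36\delta^2/\rho$. The implication follows. □

### B.3 Proofs of Theorems 3 and 4

Apply Lemma 3 with $m=d+1$, taking for $\mathcal A$ an orthonormal basis together with its negatives. By Cauchy–Schwarz, the resulting set $\mathcal N$ represents every vector, and $|\mathcal N|\le8^{d+1}$. Put $h=\sqrt{(d+z)/n}$.

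Suppose that $|\mathbb E\{\psi_\tau(R_i)\mid Z_i\}|\le b$ and $\mathbb E\{\psi_\tau^2(R_i)\mid Z_i\}\le\nu^2$. Apply Lemma 2 to $\xi_i=\psi_\tau(R_i)$, with $t=5(d+z)\ge z+\log|\mathcal N|$. With probability at least $1-e^{-z}$,

$$
2\max_{w\in\mathcal N}g^\intercal w\le\delta:=2b+2A_0(12\nu h+5\tau h^2).
$$

On this event, optimality and (4) show that $u=\widehat\theta_\tau-\theta^\circ$ satisfies $D(u)\le g^\intercal u\le\delta\|u\|$. If $n\ge CA_0^6\rho^{-2}(d+z)$, Proposition 1 therefore gives $\|u\|\le36\delta/\rho$ with probability at least $1-2e^{-z}$, provided that (5) holds and $\delta\le\rho\tau/(256A_0^2)$. It remains to check these two conditions.

*Theorem 3.* Take $\theta^\circ=\theta^*$, $\rho=1$ and $\nu=v$. Here $\tau=v/h$. Since $|\psi_\tau(x)-x|\le x^2/\tau$, we may take $b=vh$. Then

$$
\mathbb P(|\varepsilon_i|>\tau/2\mid Z_i)\le4h^2,\qquad\delta\le36A_0vh=36A_0\tau h^2.
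$$

Both conditions follow from $h^2\le1/(CA_0^6)$, and $36\delta\le CA_0vh$ is the stated bound.

*Theorem 4.* Conditioning on the covariates gives $\mathbb E\mathcal L_\tau(\theta)\ge\mathbb E\ell_\tau(\varepsilon-\alpha_\tau)$, with equality exactly when $Z_1^\intercal(\theta-\theta^*)=\alpha_\tau$ almost surely. Since $\mathbf S$ is positive definite, $\theta_\tau^*=\theta^*+(\alpha_\tau,0,\dots,0)^\intercal$.

Take $\theta^\circ=\theta_\tau^*$. Then $R_i=\varepsilon_i-\alpha_\tau$, and (5) holds with $\rho=\rho_\tau$. Optimality of $\alpha_\tau$ gives

$$
\mathbb E\psi_\tau(R_i)=0,\qquad\mathbb E\psi_\tau^2(R_i)\le2\mathbb E\ell_\tau(\varepsilon-\alpha_\tau)\le2\mathbb E\ell_\tau(\varepsilon)\le\sigma^2.
$$

We may thus take $b=0$ and $\nu=\min(\sigma,\tau)$. Using $\nu\le\tau$ and the sample size condition, we get $\delta\le34A_0\tau h\le\rho_\tau\tau/(256A_0^2)$. Using $\nu\le\sigma$ in $36\delta/\rho_\tau$ gives the stated bound. □

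## C Proof of Theorem 5

Take $\theta^\circ=\theta^*$, $h=\sqrt{(\log d)/n}$ and $k=\sqrt{s/\underline\lambda_{\mathbf S}}$. Then $\tau=\sigma/h$, and $\bar\sigma k\ge1$ because $\underline\lambda_{\mathbf S}\le\bar\sigma^2$. With $e_0,\dots,e_d$ the coordinate vectors, set

$$
\mathcal A=\{\pm e_0,\ \pm e_1/\bar\sigma,\ \dots,\ \pm e_d/\bar\sigma\}.
$$

This set has $2d+2\le d^3$ elements, each of norm at most one. Every $u=(u_0,\tilde u^\intercal)^\intercal$ belongs to $|u|_*\operatorname{conv}(\mathcal A)$, where

$$
|u|_*:=|u_0|+\bar\sigma\|\tilde u\|_1\le\|u\|+2\bar\sigma\|\tilde u\|_1.\tag{8}
$$

The inequality follows from $|u_0|=\|u-\sum_{j\ge1}u_je_j\|\le\|u\|+\bar\sigma\|\tilde u\|_1$.

Apply Lemma 2 to $\xi_i=\psi_\tau(\varepsilon_i)$ and the normalized elements of $\mathcal A$, with $t=4\log d$. The bias is at most $\sigma^2/\tau=\sigma h$. Hence, with probability at least $1-1/d$,

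$$
\max_{a\in\mathcal A}g^\intercal a\le\sigma h+14A_0\sigma h\le\frac\lambda{4\bar\sigma}.
$$

Work on this event and let $u=\widehat\theta_{\rm H}-\theta^*$. By (8),

$$
g^\intercal u\le\frac{\lambda k}4\|u\|+\frac\lambda2\|\tilde u\|_1.
$$

We now use the basic inequality familiar from the Lasso (Bickel, Ritov and Tsybakov, 2009). If $T$ is the support of $\beta^*$, then $\|\tilde u_T\|_1\le\sqrt s\|u\|_2\le k\|u\|$. Optimality and the triangle inequality give

$$
\mathcal L_\tau(\theta^*+u)-\mathcal L_\tau(\theta^*)\le\lambda(\|\beta^*\|_1-\|\beta^*+\tilde u\|_1)\le\lambda(2k\|u\|-\|\tilde u\|_1).
$$

Adding the last two displays,

$$
D(u)+\frac\lambda2\|\tilde u\|_1\le3\lambda k\|u\|.\tag{9}
$$

Since $D\ge0$, it follows that $\|\tilde u\|_1\le6k\|u\|$, and then $|u|_*\le13\bar\sigma k\|u\|$ by (8). Lemma 3 with $m=\lceil169\bar\sigma^2k^2\rceil$ therefore supplies a deterministic set $\mathcal N$ that represents $u$ and satisfies $\log|\mathcal N|\le3m\log d$.

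Apply Proposition 1 with $\rho=1$, $z=\log d$ and $\delta=3\lambda k$. The assumption $n\ge CcA_0^6\bar\sigma^2k^2\log d$ gives its sample size condition, and also gives

$$
\mathbb P(|\varepsilon_i|>\tau/2\mid Z_i)\le4h^2\le\frac1{32},\qquad\frac\delta\tau=3cA_0\bar\sigma kh^2\le\frac1{256A_0^2}.
$$

By (9), we conclude that $\|u\|\le108\lambda k$ with probability at least $1-2/d$. Finally,

$$
\|u\|_2\le\underline\lambda_{\mathbf S}^{-1/2}\|u\|\le\frac{108\lambda\sqrt s}{\underline\lambda_{\mathbf S}},\qquad
\|u\|_1\le\|u\|_2+\|\tilde u\|_1\le7k\|u\|\le\frac{756\lambda s}{\underline\lambda_{\mathbf S}}.\qquad\square
$$
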